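\documentclass[letterpaper]{article}
\usepackage[vmargin=2.5cm,hmargin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\entry}{\mathit{entry}}
\newcommand{\info}{\mathit{info}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\var}{\mathit{var}}

\title{A Short Amortized Analysis of a Non-blocking Chromatic Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chromatic tree of Brown, Ellen, and Ruppert is a non-blocking balanced binary search tree. Ko added backtracking to it and showed that, in any finite execution $\alpha$ starting from an empty tree, each operation $op$ has amortized step complexity $O(\dot c(\alpha)+\log n(op))$. Here $\dot c(\alpha)$ is the point contention of $\alpha$, and $n(op)$ is the largest number of keys present during $op$. We give a short proof of the same bound for the same algorithm. The main observation is that the updates which freeze a node and then abort form disjoint chains that run down the tree. Counting how often these chains leave a moving path replaces the bank accounts of the original analysis.
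\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{non-blocking} data structure, an operation can be made to retry for as long as other operations keep succeeding. Its efficiency is therefore measured by \emph{amortized analysis}, which bounds the total number of steps in an execution. The natural approach is to charge each retry to a concurrent success. This breaks down in search trees, where an update can obstruct others and then fail itself.

Chromatic trees, due to Nurmi and Soisalon-Soininen~\cite{NS}, are red-black trees in which rebalancing may be postponed. Boyar, Fagerberg, and Larsen~\cite{BFL} gave rebalancing transformations of which only an amortized constant number are needed per update. Brown, Ellen, and Ruppert~\cite{BER14} made this tree non-blocking using their LLX and SCX primitives~\cite{BER13}. Ko~\cite{Ko} made its searches backtrack instead of restarting. He proved that, in a finite execution $\alpha$ from an empty tree, each operation $op$ then has amortized cost $O(\dot c(\alpha)+\log n(op))$. His proof uses seven kinds of bank accounts, a potential function built from auxiliary variables and hypothetical solo executions, and a nine-case invariant for the height of the tree.

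In this paper, we prove Ko's theorem by direct counting, with no change to the algorithm. There are three ingredients.

First, a process's stack always records what a single slow search from the top of the tree could have seen. A short induction along the final stack gives the height bound.

Second, an SCX that freezes its first node and later aborts is stopped by the \emph{first} freezing step of another SCX, lower in the tree. Each SCX stops at most one other in this way. These conflicts therefore form disjoint chains, and only a few chains meet any one operation.

Third, if an operation keeps failing at one place, then chains keep leaving a path from the top of the tree to a nearby node. Chains only go down, so a chain can get back onto this path only because the path changes. Those changes are paid for by searching that the operation has already done.

From earlier work we use the correctness properties of the primitives and transformations, and the sequential bound of~\cite{BFL}. These are stated in Section~\ref{sec:background}, and are the starting point of~\cite{Ko} as well. No result proved in~\cite{Ko} is assumed.

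Section~\ref{sec:model} fixes the model, Section~\ref{sec:related} discusses earlier analyses, and Section~\ref{sec:background} gives the background. Section~\ref{sec:mod} describes Ko's modifications and bounds the height of the tree. Section~\ref{sec:analysis} contains the amortized analysis.

\section{Model}\label{sec:model}

Asynchronous processes communicate by atomic reads, writes, and compare-and-swap (CAS) instructions. A \emph{step} is one such instruction, or the invocation or response of an operation. A \emph{configuration} gives the state of the memory and of every process. Throughout, $\alpha$ is a finite \emph{execution}, that is, an alternating sequence of configurations and steps. It starts with an empty tree and no active operations. Operations need not complete in $\alpha$.

An \emph{interval} is a contiguous part of $\alpha$ that begins and ends with a configuration. It includes the steps of all processes. The interval of an operation $op$ is the part in which $op$ is active. We write $\dot c(C)$ for the number of operations active in configuration $C$. The \emph{point contention} $\dot c(op)$ is the maximum of $\dot c(C)$ during $op$, and $\dot c(\alpha)$ is its maximum during $\alpha$. Let $n(op)$ be the largest number of keys in the tree during $op$, or 2 if that is larger. Logarithms are in base 2.

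Let $steps(op)$ be the number of steps that the process performing $op$ takes during $op$, including those spent helping others. Operations have \emph{amortized cost} $O(f(op))$ if $\sum_{op} steps(op)=O(\sum_{op}f(op))$ for every $\alpha$. All hidden constants are absolute.

\section{Related Work}\label{sec:related}

Fomitchev and Ruppert~\cite{FR} analyze a non-blocking linked list in which an operation recovers locally from a failure, and charge the recovery to concurrent successful steps. Ellen, Fatourou, Helga, and Ruppert~\cite{EFHR} use a stack for local recovery in an unbalanced search tree, and obtain amortized cost proportional to the height plus the point contention. Their accounting argument deals with failures that cause further failures higher in the tree.

Ko~\cite{Ko} extends that argument to chromatic trees. His is the only proof of the theorem that we know of, and our comparisons refer to its full version. Several of our steps have counterparts there. Section~\ref{sec:pushes} condenses his classification of pushes and his treatment of stale rebalancing attempts. Lemma~\ref{lem:exits} does the job of his potential function, which sums freezing and aborting indicators over the non-ancestors of a node. He also uses the fact that two SCXs cannot both freeze a common parent, when handling conflicts between siblings.

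Brown, Ellen, and Ruppert~\cite{BER13} prove that SCX makes progress by following paths in a graph of which SCX blames which. Our chains refine this idea: in a tree, a suitable part of that graph consists of \emph{disjoint} paths, so it can be used for counting. Lemma~\ref{lem:witness} is a standard hindsight argument~\cite{OH,BER14,Ko}. Bounding the height by making each violation the responsibility of an active operation is the approach of~\cite{BER14}.

\section{Background}\label{sec:background}

\subsection{The Chromatic Tree Definition}

A chromatic tree stores a set of keys and supports \textsc{Find}, \textsc{Insert}, and \textsc{Delete}. It is a binary search tree in which the set is kept in the leaves and every internal node has two children. Each node has an immutable key and an immutable non-negative integer weight, and is \emph{red} if its weight is 0. Leaves are not red, and all root-to-leaf paths have the same total weight. A red node with a red parent has one \emph{violation}, and a node of weight $w>1$ has $w-1$ violations.

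As in~\cite{BER14}, a non-empty tree hangs below two internal sentinels, each having a sentinel leaf as its other child. The upper one, $\entry$, is permanent. The empty tree is $\entry$ with two sentinel leaves. The sentinels and the root always have weight 1. A node is \emph{in the tree} if it is reachable from $\entry$. The \emph{search path for $k$} is the path that an instantaneous search for $k$ from $\entry$ would follow.

The tree changes by \emph{transformations}: insertions, deletions, and rebalancing transformations. Each changes one child pointer of a node $u$. It removes a connected set $R$ of at most five nodes, rooted at the old child, and puts a tree of new nodes in its place. The children of nodes in $R$ that are not themselves in $R$ form the \emph{fringe}, and become children of new nodes. Removed nodes never change and never return. We need the following sequential properties~\cite{BER14}; see also~\cite[Chapter~6]{Brown}.

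\begin{itemize}
\item[(T1)] If $x$ and $y$ are in the tree before and after a transformation, it does not change whether $y$ is the left child, the right child, or a descendant of $x$.
\item[(T2)] A node on the search path for $k$ stays on that path until it is removed.
\item[(T3)] The violations after a transformation can be identified with distinct violations before it, except that inserting or deleting $k$ may \emph{create} one, on the search path for $k$. A violation that changes nodes moves from $R$ or the fringe to a new node. A violation on the search path for a key stays on that path for as long as it exists.
\end{itemize}

Property (T1) follows from the form of a transformation. The others hold because the range of keys leading to a fringe node never shrinks, and a violation moves only to the new copy of its node or to the topmost new node.

\begin{theorem}[Boyar, Fagerberg, and Larsen~\cite{BFL}]\label{thm:bfl}
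A sequence of transformations that starts from an empty tree and contains $i>0$ insertions and $d$ deletions contains at most $3i+d-2$ rebalancing transformations.
\end{theorem}

\subsection{An Overview of LLX and SCX}

We recall the implementation in~\cite{BER13}. We identify an SCX $U$ with the shared record that describes it. Its state starts as \emph{in progress} and changes at most once, to \emph{committed} or \emph{aborted}. Each node $r$ has a mark bit, which is never cleared, and a field $r.\info$, which initially points to a dummy aborted SCX.

LLX$(r)$ reads $r.\info$, then the state of that SCX, and then the mark of $r$. If the SCX is aborted, or is committed with $r$ unmarked, the LLX reads the children of $r$ and rereads $r.\info$. If this field is unchanged, the LLX \emph{succeeds} and returns the children. We regard it as taking place at the rereading. In every other case the LLX \emph{fails}; we do not distinguish the responses \textsc{Fail} and \textsc{Finalized}. Before failing, it ensures that an SCX it has read from $r.\info$ is no longer in progress, calling \textsc{Help} on that SCX if necessary.

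An SCX $U$ is given a sequence $V$ of nodes, which contains $u$ and $R$. The invoking process must have performed a successful \emph{linked} LLX on each node of $V$. It creates the record $U$ and calls \textsc{Help}$(U)$. For each $r\in V$ in order, a helper applies a \emph{freezing CAS} to change $r.\info$ from the value seen by the linked LLX to $U$. When such a CAS succeeds, we say that $U$ \emph{freezes} $r$. If the CAS fails and the helper then finds $r.\info\ne U$, it gives up. In that case it aborts $U$, unless another helper has recorded that all of $V$ was frozen. A helper that gets through $V$ records this, marks the nodes of $R$, applies an \emph{update CAS} to the child pointer of $u$, and commits $U$.

We say that $U$ is \emph{decided} by its successful update CAS, or by the step that first sets its state to aborted. The following are among the correctness properties proved in~\cite{BER13}; see also~\cite[Chapter~3]{Brown}.

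\begin{itemize}
\item[(S1)] An $\info$ field never returns to an earlier value. An SCX $U$ freezes nodes in the order of $V$, and only before it is decided. Once $U$ freezes $r$, we have $r.\info=U$ while $U$ is in progress, and forever if $U$ marks $r$.
\item[(S2)] An SCX that aborts marks no node and changes no child pointer. Any other SCX freezes all of $V$, marks $R$, performs exactly one successful update CAS, and commits, in this order and as far as it gets in $\alpha$.
\item[(S3)] When \textsc{Help}$(U)$ returns, $U$ is no longer in progress, and the response tells whether it committed.
\item[(S4)] If $r$ has been in the tree, then at a successful LLX$(r)$ it is still in the tree and has the children that the LLX returns.
\end{itemize}

\subsection{Transformations using LLX and SCX}

An \textsc{Insert}$(k)$ or \textsc{Delete}$(k)$ begins with an \emph{update phase}. This phase searches for $k$ and calls \textsc{TryInsert} or \textsc{TryDelete}, until a call succeeds or the search shows that no change is needed. An operation that creates a violation continues with a \emph{cleanup phase}. This phase searches for $k$ and calls \textsc{TryRebalance} whenever it meets a violation, until it reaches a leaf that has none. We treat a \textsc{Find} as an update phase that ends after its first search.

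The arguments of these three \emph{Try routines} are the last two, three, and four nodes of the search, respectively. Their code~\cite{BER14,Brown} has the following properties.

\begin{itemize}
\item[(R1)] A call performs at most seven LLXs. The first is on its topmost argument, and each later one is on a child returned by an earlier one. If an LLX or a local check fails, the call fails at once. Otherwise it performs one SCX and reports the result.
\item[(R2)] This SCX has $|V|\le 6$. Each node $y$ of $V$ other than the first was returned as a child by the linked LLX of a node that precedes $y$, both in $V$ and in the order of the linked LLXs.
\item[(R3)] The local checks test that the arguments are still parent and child, and that certain pointers are not \textsc{Nil}. They pass if the arguments form a path in the tree and the tree does not change during the call.
\item[(R4)] Each successful update CAS applies a transformation, and no other step changes the tree.
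\end{itemize}

Helping is not recursive, so each call of \textsc{Help}, LLX, SCX, or a Try routine takes $O(1)$ steps.

\section{Chromatic Tree Modifications}\label{sec:mod}

\subsection{Searching with Backtracking}

In Ko's algorithm~\cite{Ko}, each phase keeps a stack of visited nodes and resumes its search from an unmarked one. We call the stack, followed by the node currently visited, the \emph{trail}. Figure~\ref{fig:phase} expresses his routines \textsc{BacktrackingSearch} and \textsc{BacktrackingCleanup} in this notation.

\begin{figure}[ht]
\begin{algorithmic}[1]
\State $trail:=\langle\entry\rangle$
\Loop
  \If{this is not the first iteration}
    \State pop $j$ nodes, stopping early if only $\entry$ remains \label{ln:pop}
    \While{the last node $l$ of $trail$ is marked} \label{ln:marked}
      \State \textbf{if} $l.\info$ is in progress \textbf{then} \textsc{Help}$(l.\info)$ \label{ln:help}
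      \State pop $l$ \label{ln:popmarked}
    \EndWhile
  \EndIf
  \While{the last node $l$ of $trail$ is not a stopping node} \label{ln:descent}
    \State push $l.\mathit{left}$ if $k<l.\mathit{key}$, and $l.\mathit{right}$ otherwise \label{ln:push}
  \EndWhile
  \State \textbf{if} there is nothing to do at $l$ \textbf{then return}
  \State call the appropriate Try routine on the last nodes of $trail$
  \State \textbf{if} this is an update phase and the call succeeded \textbf{then return}
\EndLoop
\end{algorithmic}
\caption{A phase for key $k$. In an update phase $j=2$, and in a cleanup phase $j=3$.}
\label{fig:phase}
\end{figure}

A trail node \emph{looks violated} if its weight exceeds 1, or if it and its predecessor on the trail are both red. The \emph{stopping nodes} are the leaves and, in a cleanup phase, the nodes that look violated. These tests use only immutable information. A cleanup phase has nothing to do when it stops at a leaf that does not look violated. An update phase has nothing to do when its leaf shows that no change is needed.

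Each iteration of the outer loop is an \emph{attempt}. A phase or attempt lasts until the next one begins or the operation's interval ends. The \emph{descent} of an attempt is its run of lines~\ref{ln:descent}--\ref{ln:push}. It starts when line~\ref{ln:marked} finds an unmarked node or, in the first attempt, when the phase starts.

Each trail node after $\entry$ was read from its predecessor, these reads took place in order, and only the last node can be a stopping node. So the Try routines receive arguments that a slow search from $\entry$ could have supplied in the original implementation, and (R1)--(R4) are unaffected.

\begin{lemma}\label{lem:order}
There is a linear order $\prec$ on the nodes that are ever in the tree such that, in every configuration, each node of the tree precedes its children.
\end{lemma}

\begin{proof}
Start with $\entry$ followed by its children. At each transformation, insert the new nodes immediately after $u$, parents first. The fringe nodes were descendants of $u$, so they come after the new nodes.
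\end{proof}

\begin{lemma}\label{lem:witness}
Suppose a descent for key $k$ pushes $y$ on top of $x$. Then $x$ and $y$ are consecutive on the search path for $k$ in some configuration between the start of the descent and the push.
\end{lemma}

\begin{proof}
We use induction on the pushes of the phase. First, $x$ is on the search path at some point of the stated interval. If this descent pushed $x$, that is the induction hypothesis. Otherwise the descent started at $x$. Then $x$ is $\entry$, or it was on the search path earlier and is unmarked when the descent starts. Removed nodes are marked, so (T2) applies.

Now take the last configuration before the push in which $x$ is in the tree. There $x$ is on the search path, by (T2). Since removed nodes never change, $x$ has there the child pointer that the push reads.
\end{proof}

We call this configuration a \emph{witness} for the push. The lemma has three consequences that we use freely. The trail is strictly increasing in $\prec$. A trail node that is in the tree is on the search path. A node removed before a descent starts is not pushed by that descent.

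\begin{lemma}\label{lem:marked}
A node popped on line~\ref{ln:popmarked} has already been removed from the tree.
\end{lemma}

\begin{proof}
By (S1), its $\info$ field points to the SCX that marked it. By (S2) and (S3), that SCX has committed by the end of line~\ref{ln:help}.
\end{proof}

\subsection{Bounding the Height of the Tree}

\begin{lemma}\label{lem:violation}
When a cleanup phase returns, any violation created by its operation no longer exists.
\end{lemma}

\begin{proof}
Suppose that this violation $\nu$ exists throughout the phase. By (T3), it is always on the search path for the operation's key. Say that $x$ is \emph{above} $\nu$ if $x$ is a proper ancestor of the node that has $\nu$.

Whether $x$ is above $\nu$ does not change while $x$ is in the tree. For a transformation that leaves $\nu$ in place, this is (T1). If a transformation moves $\nu$, then by (T3) the surviving nodes above $\nu$ are $u$ and its ancestors, both before and after.

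Let $x_0,\dots,x_m$ be the final trail. None of these nodes looks violated. The node $x_0=\entry$ is above $\nu$. Suppose $x_i$ is above $\nu$, where $i<m$, and consider a witness for the push of $x_{i+1}$. There $x_{i+1}$ follows $x_i$ on the search path, so $\nu$ is at $x_{i+1}$ or below it. But $x_{i+1}$ has no violation there, because its parent is $x_i$ and it does not look violated. So $x_{i+1}$ is above $\nu$. By induction the leaf $x_m$ is above $\nu$, which is impossible.
\end{proof}

Let $h(op)$ be the largest number of nodes on a path from $\entry$ to a leaf in any configuration during $op$.

\begin{lemma}\label{lem:height}
For every operation $op$, $h(op)\le 2\log n(op)+3\dot c(op)+4$.
\end{lemma}

\begin{proof}
Consider a configuration with $n\ge1$ keys and $c$ active operations. Each operation creates at most one violation, so there are at most $c$ violations by Lemma~\ref{lem:violation}. Let $W$ be the common weight of the root-to-leaf paths. Each such path has at least $W-c$ nodes, so $n\ge 2^{W-c-1}$. It has at most $W$ nodes that are not red, at most $W$ red nodes whose parent is not red, and at most $c$ other red nodes. Hence it has at most $2W+c\le 2\log n+3c+2$ nodes. The sentinels add two. The bound is immediate for the empty tree.
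\end{proof}

\section{Chromatic Tree Amortized Analysis}\label{sec:analysis}

Let $t(op)$ be the number of transformations, by all processes, that occur during $op$. We analyze one phase of $op$ at a time. Write $k$ for its key, and put $c=\dot c(op)$, $h=h(op)$, and $t=t(op)$. The search path will always mean the search path for $k$.

\begin{definition}
When the descent of an attempt ends, the last node of the trail is the attempt's \emph{target}. The last $j+1$ nodes, or all of them if there are fewer, are its \emph{window}. An attempt is \emph{clean} if
\begin{enumerate}
\item it is not the last attempt of the phase in $\alpha$,
\item no transformation occurs during it, and
\item every node of its window is in the tree during it.
\end{enumerate}
A clean attempt that directly follows a clean attempt is a \emph{repeat}. Every other attempt is \emph{fresh}.
\end{definition}

The window contains the arguments of the Try routine. By Lemma~\ref{lem:witness} and (T1), the window of a clean attempt is a path in the tree. We prove the next two lemmas in Sections~\ref{sec:pushes} and~\ref{sec:attempts}, respectively.

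\begin{lemma}\label{lem:fresh}
In every phase:
\begin{enumerate}
\item[(a)] a repeat takes $O(1)$ steps and leaves the trail as it found it;
\item[(b)] there are at most $12t+3$ fresh attempts;
\item[(c)] the fresh attempts perform $O(h+t)$ pushes in total.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:repeats}
Every phase has $O(c+h+t)$ repeats.
\end{lemma}

Together they give the main theorem.

\begin{theorem}\label{thm:main}
In any finite execution $\alpha$ of the chromatic tree with backtracking that starts from an empty tree, every operation $op$ satisfies
\[
steps(op)=O\bigl(\dot c(op)+\log n(op)+t(op)\bigr).
\]
Consequently, the amortized cost of $op$ is $O(\dot c(\alpha)+\log n(op))$.
\end{theorem}

\begin{proof}
An attempt takes $O(1)$ steps, plus $O(1)$ for each push and pop. A phase has no more pops than pushes. By Lemmas~\ref{lem:fresh} and~\ref{lem:repeats}, each of the at most two phases of $op$ takes $O(c+h+t)$ steps. Lemma~\ref{lem:height} now gives the first claim.

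Suppose $\alpha$ contains $m$ operations. Each performs at most one insertion or deletion, so $\alpha$ contains at most $4m$ transformations by Theorem~\ref{thm:bfl}. Each transformation occurs during at most $\dot c(\alpha)$ operations. Hence $\sum_{op}t(op)\le 4m\,\dot c(\alpha)$, and
\[
\sum_{op}steps(op)=O\Bigl(\sum_{op}\bigl[\dot c(\alpha)+\log n(op)\bigr]\Bigr).\qedhere
\]
\end{proof}

\subsection{Bounding the Number of Pushes}\label{sec:pushes}

Let $N$ be the set of nodes that are on the search path at some time during the phase. By Lemma~\ref{lem:witness}, it contains every pushed node. By (T2), each node of $N$ is either removed during the phase or on the search path at its end. Thus
\begin{equation}\label{eq:N}
|N|\le h+5t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
(a) The tree is the same throughout a repeat and the attempt before it. Line~\ref{ln:pop} pops back to the first node of the previous window. This node stays in the tree, so by Lemma~\ref{lem:marked} it is not found marked. The previous window is a path in the tree, and the descent retraces it.

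(b) One attempt is last, and at most $t$ contain a transformation. Any other attempt that is not clean has in its window a node $x$ that was removed earlier in the phase. The next attempt pops $x$ before it descends: either line~\ref{ln:pop} pops $x$, or line~\ref{ln:marked} then finds $x$ marked. No later descent pushes $x$, so $x$ is in no later window. There are therefore at most $5t$ such attempts, and at most $6t+1$ attempts are not clean. A fresh attempt is one of these, the successor of one of these, or the first attempt.

(c) By (a), we may disregard the repeats. The trail never contains a node twice, so a node is popped between any two of its pushes. By Lemma~\ref{lem:marked}, a node popped on line~\ref{ln:popmarked} is never pushed again. Hence each push of a node, other than its first, can be charged to a distinct pop on line~\ref{ln:pop}. There are at most three of those per fresh attempt. The number of pushes is at most $|N|+3(12t+3)=O(h+t)$.
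\end{proof}

\subsection{Bounding the Number of Attempts}\label{sec:attempts}

It remains to count the repeats. We first show that aborted SCXs form chains, and bound how often chains can leave a changing set of nodes. We then choose a set that they must leave whenever the phase keeps repeating.

\subsubsection{Chains of Aborted SCXs}

If an SCX manages to freeze a node, then no other SCX has frozen that node since the linked LLX. So, in retrospect, we can treat the node as locked from the LLX onwards.

\begin{definition}
Suppose an SCX $U$ freezes $r$ at some point of $\alpha$. Then $U$ \emph{holds} $r$ in every configuration after its linked LLX$(r)$ in which $U$ is not yet decided.
\end{definition}

\begin{lemma}\label{lem:hold}
In every configuration $C$:
\begin{enumerate}
\item[(a)] each node is held by at most one SCX;
\item[(b)] a held node is in the tree and has the children returned by its holder's linked LLX;
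\item[(c)] at most $\dot c(C)$ SCXs hold nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the SCXs that freeze $r$ in the order in which they do so. By (S1), each holds $r$ just before freezing it. If $U'$ directly follows $U$ in the list, then the LLX$(r)$ linked to $U'$ read $U$ from $r.\info$ and saw that it was no longer in progress. So $U$ stops holding $r$ before $U'$ starts.

(b) By (S4), this is true when $U$ starts holding $r$. An SCX that changes or removes $r$ holds $r$ just before its update CAS. If $U$ holds $r$ at that time, then that SCX is $U$ by (a), and the update CAS ends the hold.

(c) By (S3), an SCX holds nodes only during the call of the Try routine that invokes it. Each call invokes at most one SCX.
\end{proof}

Let $\tp(U)$ be the first node in the sequence $V$ of $U$. We call $U$ \emph{anchored} if it freezes $\tp(U)$ in $\alpha$, and we say that this freezing CAS \emph{anchors} $U$.

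\begin{lemma}\label{lem:defeat}
Suppose an anchored SCX $U$ aborts. Then there is a step that anchors another SCX $U'$ such that, just before this step, $U$ holds both $\tp(U)$ and the parent of $\tp(U')$, and $\tp(U)$ is a proper ancestor of $\tp(U')$.
\end{lemma}

\begin{proof}
Consider the first helper to abort $U$, and let $y$ be the node at which it gave up. All earlier nodes of $V$ have been frozen by $U$. The helper's CAS on $y.\info$ failed, so this field changed after the LLX$(y)$ linked to $U$. Let $s$ be the first such change. It is a freezing CAS of some SCX $U'$. Let $C$ be the configuration just before $s$.

We have $U'\ne U$, since otherwise the helper would have found $y.\info=U$, by (S1). The field never returns to the value that $U$ expects, so $U$ never freezes $y$. In particular, $y\ne\tp(U)$.

By (R2), the LLXs linked to $U$ describe a path from $\tp(U)$ to $y$. The nodes before $y$ on this path precede $y$ in $V$ and in the order of the LLXs. So $U$ holds all of them in $C$. By Lemma~\ref{lem:hold}(b), the path is in the tree in $C$. Thus $\tp(U)$ is a proper ancestor of $y$, and $U$ holds the parent of $y$.

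Suppose $y\ne\tp(U')$. By (R2) and (S1), $U'$ has already frozen a node whose linked LLX returned $y$ as a child, and it holds that node in $C$. By Lemma~\ref{lem:hold}(b), that node is the parent of $y$. This contradicts Lemma~\ref{lem:hold}(a). Hence $y=\tp(U')$, and $s$ anchors $U'$.
\end{proof}

For the $U'$ and $s$ constructed in this proof, we say that $U'$ \emph{defeats} $U$ at step $s$. Just before $s$, each of the two holds its top. An SCX is defeated at most once, by construction. An SCX $U'$ also defeats at most one SCX, namely the holder of the parent of $\tp(U')$ when $U'$ is anchored. Finally, $\tp(U)\prec\tp(U')$. Therefore the arcs $U\to U'$ form vertex-disjoint directed paths.

\begin{definition}
A \emph{region} $Z$ assigns to each configuration $C$ of the phase a set $Z(C)$ of nodes of the tree that is closed under taking parents. Its \emph{variation} $\var(Z)$ is the number of pairs $(x,s)$ such that node $x$ enters or leaves $Z$ at step $s$ of the phase. An \emph{exit} from $Z$ is a step of the phase at which some $U'$ defeats some $U$, with $\tp(U)\in Z(C)$ and $\tp(U')\notin Z(C)$ in the preceding configuration $C$.
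\end{definition}

\begin{lemma}\label{lem:exits}
Every region $Z$ has at most $2c+t+\var(Z)$ exits.
\end{lemma}

\begin{proof}
Keep only the arcs of the defeats that occur during the phase, and call the maximal paths of these arcs \emph{chains}.

There are at most $2c+t$ chains. Indeed, the last SCX of a chain holds its top at some time during the phase. By Lemma~\ref{lem:hold}(c), at most $2c$ SCXs do so in the first or last configuration of the phase. In any other case, the whole hold lies inside the phase, so the SCX is decided during the phase. Had it aborted, Lemma~\ref{lem:defeat} would extend the chain. So it performs one of the at most $t$ transformations.

Now consider a chain $U_0\to\dots\to U_m$. Let $x_i=\tp(U_i)$, and let $C_i$ be the configuration just before $U_i$ defeats $U_{i-1}$. In the sequence
\[
(x_0,C_1),\ (x_1,C_1),\ (x_1,C_2),\ (x_2,C_2),\ \dots,\ (x_m,C_m),
\]
call a pair $(x,C)$ \emph{inside} if $x\in Z(C)$. An exit is a move from inside to outside. So between two consecutive exits along the chain, the sequence moves from outside to inside. It cannot do so from $(x_{i-1},C_i)$ to $(x_i,C_i)$, because $x_{i-1}$ is an ancestor of $x_i$ in $C_i$. It therefore does so from some $(x_i,C_i)$ to $(x_i,C_{i+1})$.

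Either of $C_i$ and $C_{i+1}$ may come first in time. In both cases, $x_i$ enters or leaves $Z$ at some step $s$ between them, and $U_i$ holds $x_i$ throughout. Charge the second of the two exits to $(x_i,s)$. Each SCX is used for at most one charge, and $x_i$ has only one holder just before $s$. So no pair is charged twice. Only the first exit of each chain is left uncharged.
\end{proof}

\subsubsection{Counting Repeats}

A \emph{stall} is a maximal run of consecutive repeats. Each stall is preceded by a fresh attempt, so there are at most $12t+3$ stalls, and no two share a configuration. During a stall the tree does not change. By Lemma~\ref{lem:fresh}(a), its attempts all have the same target as the attempt before it.

\begin{lemma}\label{lem:stall}
Let $\sigma$ be a stall with $\ell$ attempts and target $v$. There is a node $x_\sigma$ of the tree, at distance at most $14$ from $v$, such that $\ell=O(1+d_\sigma)$. Here $d_\sigma$ is the number of SCXs with top $x_\sigma$ that are defeated during $\sigma$.
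\end{lemma}

\begin{proof}
Let $B$ and $B'$ be the sets of nodes of the tree within distance 9 and 14 of $v$, respectively. Their sizes are bounded by constants. By (R1), all LLXs performed by the attempts of $\sigma$ are on nodes of $B$.

We claim that some SCX freezes a node of $B$ during any $|B|+1$ consecutive attempts of $\sigma$. Suppose not, so that the $\info$ fields of $B$ are constant during these attempts. None of the attempts invokes an SCX, since its first freezing CAS would succeed. By (R3), each of them therefore has a failed LLX. Two of these LLXs are on the same node $r$. After the first returns, $r.\info$ is no longer in progress. So the second can fail only by finding $r.\info$ committed and $r$ marked. By (S1) and (S2), $r$ has then been removed, contrary to $r\in B$. This proves the claim.

An SCX freezes at most six nodes, so at least $\lfloor \ell/(|B|+1)\rfloor/6$ SCXs freeze a node of $B$ during $\sigma$. Just before doing so, each holds a path of at most six nodes from its top to that node, by (R2) and Lemma~\ref{lem:hold}(b). Its top is thus in $B'$. Choose $x_\sigma\in B'$ to be the top of as many of them as possible.

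At most two of the SCXs with this top hold it in the first or last configuration of $\sigma$. For each of the others, the whole hold lies inside $\sigma$. Such an SCX aborts, because $\sigma$ contains no transformation. By Lemma~\ref{lem:defeat}, it is defeated during $\sigma$. Hence
\[
d_\sigma\ \ge\ \frac{\lfloor \ell/(|B|+1)\rfloor}{6|B'|}-2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:region}
There is a region $Z$ with $\var(Z)=O(h+t)$ that, throughout each stall $\sigma$, is the path from $\entry$ to $x_\sigma$.
\end{lemma}

\begin{proof}
Let $z(C)$ be the target of the most recent descent of the phase that has ended by $C$, or $\entry$ if there is none. Define
\[
Z_0(C)=\{\,w : w \text{ is on the search path in } C \text{ and } w\preceq z(C)\,\}.
\]
By Lemma~\ref{lem:order}, this is an initial segment of the search path, so $Z_0$ is a region. We count the times that a node $w$ enters $Z_0$.

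One way to enter is to join the search path. By (T2), each node of $N$ does this at most once. The only other way is for a descent to end and change $z$ from $z'$ to $z''$, where $z'\prec w\preceq z''$. By Lemma~\ref{lem:fresh}(a), this descent belongs to a fresh attempt. There are two cases.
\begin{itemize}
\item The node $w$ joined the search path during this descent. This too happens at most once for each node of $N$.
\item The node $w$ was on the search path throughout the descent. The descent started at a node that is at most $z'$ in the order, and it ended at $z''$. So it pushed some $y$ on top of some $x$ with $x\prec w\preceq y$. In a witness for that push, $x$ and $y$ are consecutive on the search path, which is increasing and contains $w$. Hence $w=y$, and we charge this entrance to the push.
\end{itemize}
By~\eqref{eq:N} and Lemma~\ref{lem:fresh}(c), nodes enter $Z_0$ at most $2|N|+O(h+t)=O(h+t)$ times. Initially $Z_0=\{\entry\}$, and $\entry$ never leaves, so nodes leave no more often than they enter. Thus $\var(Z_0)=O(h+t)$.

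Throughout a stall $\sigma$, $Z_0$ is the path from $\entry$ to the target of $\sigma$. Obtain $Z$ by replacing it, in the configurations of $\sigma$, with the path from $\entry$ to $x_\sigma$. The two paths are fixed during $\sigma$ and differ in at most 14 nodes. So each of the at most $12t+3$ stalls adds at most 28 to the variation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repeats}]
Take the region $Z$ of Lemma~\ref{lem:region}. If an SCX with top $x_\sigma$ is defeated during $\sigma$, then the top of the SCX that defeats it is a proper descendant of $x_\sigma$. The defeat is therefore an exit from $Z$. By Lemma~\ref{lem:exits},
\[
\sum_\sigma d_\sigma\le 2c+t+\var(Z)=O(c+h+t).
\]
By Lemma~\ref{lem:stall}, the number of repeats is $\sum_\sigma O(1+d_\sigma)=O(c+h+t)$.
\end{proof}

\section{Conclusion}

We have given a direct proof of Ko's bound of $O(\dot c(\alpha)+\log n(op))$ on the amortized step complexity of the non-blocking chromatic tree with backtracking. The count of failed attempts treats updates and rebalancing alike, and does not depend on the order in which siblings are frozen. The contention of the whole execution enters only at the end, when $t(op)$ is summed over all operations. Ko asks whether $\dot c(\alpha)$ can be replaced by $\dot c(op)$ in the amortized bound. Our argument does not settle this question.

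\begin{thebibliography}{9}

\bibitem{BFL}
J.~Boyar, R.~Fagerberg, and K.~S. Larsen.
Amortization results for chromatic search trees, with an application to priority queues.
In \emph{Proc.\ WADS}, 1995.

\bibitem{Brown}
T.~Brown.
\emph{Techniques for Constructing Efficient Lock-free Data Structures}.
PhD thesis, University of Toronto, 2017. arXiv:1712.05406.

\bibitem{BER13}
T.~Brown, F.~Ellen, and E.~Ruppert.
Pragmatic primitives for non-blocking data structures.
In \emph{Proc.\ PODC}, 2013. Full version: arXiv:1712.06688.

\bibitem{BER14}
T.~Brown, F.~Ellen, and E.~Ruppert.
A general technique for non-blocking trees.
In \emph{Proc.\ PPoPP}, 2014. Full version: arXiv:1712.06687.

\bibitem{EFHR}
F.~Ellen, P.~Fatourou, J.~Helga, and E.~Ruppert.
The amortized complexity of non-blocking binary search trees.
In \emph{Proc.\ PODC}, pages 332--340, 2014.

\bibitem{FR}
M.~Fomitchev and E.~Ruppert.
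Lock-free linked lists and skip lists.
In \emph{Proc.\ PODC}, 2004.

\bibitem{Ko}
J.~Ko.
The amortized analysis of a non-blocking chromatic tree.
In \emph{Proc.\ OPODIS 2018}, LIPIcs 125, pages 8:1--8:17. Full version: arXiv:1811.06383.

\bibitem{NS}
O.~Nurmi and E.~Soisalon-Soininen.
Chromatic binary search trees: a structure for concurrent rebalancing.
\emph{Acta Informatica}, 33(6):547--557, 1996.

\bibitem{OH}
P.~W. O'Hearn, N.~Rinetzky, M.~T. Vechev, E.~Yahav, and G.~Yorsh.
Verifying linearizability with hindsight.
In \emph{Proc.\ PODC}, 2010.

\end{thebibliography}

\end{document}
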